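\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof of Subsampling Validity\\ for Cross-Fitted Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Korobka and Semenova (2026) that subsampling yields an asymptotically exact confidence region for a set identified by moment inequalities with a cross-fitted first stage. An elementary exchange argument shows that the first-stage error is negligible on any large, non-random set of observations. Each block statistic can then be compared directly with its infeasible version on the identified set, and a law of large numbers completes the proof. The argument uses no chaining, no minimization over families of sets and no preliminary rate theorem. It also needs fewer hypotheses: the blocks need not be balanced across folds, and no linear majorant is imposed. When the population moment is continuous, the linear minorant and the approximability condition can be dropped as well. The Hausdorff rate of the set estimator follows as a by-product.
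\end{abstract}

\section{Introduction}
\label{sec:intro}

Bounds on economic parameters often depend on unknown regression functions. The bounds of \citet{BGIM} on the distribution of wages, for example, involve the employment propensity and the conditional wage distribution of workers. With many covariates it is natural to estimate such functions by machine learning. The question is then whether the confidence regions of \citet{CHT}, which were designed for a known moment function, keep their coverage.

\citet{KS}, henceforth KS, show that they do. They consider an identified set $\Theta_I$ defined by $\E\,g(Z;\theta,\xi_0)\leq 0$, estimate the nuisance $\xi_0$ by cross-fitting, and report a contour set $C_N(\widehat c_\tau;\widehat\xi)$ of the sample criterion, with a level computed from disjoint blocks of the data. Their main result, Theorem~A.2, states that the level is consistent and that
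\begin{equation*}
\Pr\big(\Theta_I\subseteq C_N(\widehat c_\tau;\widehat\xi)\big)\to 1-\tau .
\end{equation*}
Their proof starts from the local maximal inequality of \citet{CCK}, in the form of Lemma~6.2 of \citet{DML}, which rests on chaining and on moment inequalities for suprema. It then verifies three groups of high-level conditions on the quadratic criterion and derives a Hausdorff rate from them. Finally it brackets each block statistic, the lower bracket being an infimum over all sets near $\Theta_I$, with separate treatments of continuous and discontinuous moments.

The main contribution of this paper is an elementary proof of the same theorem. It differs in three places. First, we replace the local maximal inequality by a direct argument that uses one covering of the function class and the inequality $\cosh\alpha\leq e^{\alpha^2/2}$. Second, we work throughout with the square root of the criterion, which is $1$-Lipschitz in the sample moment. One error bound then holds on the whole parameter space, and the high-level conditions, with their different rates on different regions, are not needed. Third, we use the fact that the preliminary set \emph{contains} $\Theta_I$ with probability approaching one. The infeasible statistic on $\Theta_I$ is therefore already a lower bracket, so the infimum over sets and the case distinction disappear. Beyond the hypotheses, the proof uses only elementary inequalities, the continuous mapping theorem and Slutsky's lemma.

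A second contribution is to show that several hypotheses can be removed. KS draw equally many observations from each fold into each block, and they assume a linear upper bound on the population moment. Neither is required. If the population moment is continuous in $\theta$, as it is in all their examples, their linear lower bound and their approximability condition are not required for coverage either.

The procedure and the two theorems reproved here are due to KS, whose theory first appeared in \citet{Semenova2018} and builds on \citet{CHT}. From their proof we keep the conditioning on the training folds, the upper bound by an infeasible statistic on a larger set, and the averaging of failure probabilities over blocks. They also use the Lipschitz property at several points. Comparing the subsampling distribution with an infeasible one goes back to \citet{PR}. For known moment functions, \citet{Bugni} encloses a set estimate between $\Theta_I$ and a population level set, as we do, and \citet{RS} exploit the monotonicity of subsample statistics in the set.

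Our maximal inequality combines known devices: the second sample and random exchanges of \citet{VC}, and a negative quadratic offset as in \citet{LRS}. Related variance-sensitive bounds obtained by symmetrization appear in \citet[Chapter~II]{Pollard}, \citet{Portier} and \citet[Lemma~21]{LHJ}. We claim no novelty for this type of bound. Our point is that a crude version, which we prove in full, is enough under exactly the first-stage conditions of KS.

\paragraph{Structure of the paper.} Section~\ref{sec:setup} describes the model and the procedure. Section~\ref{sec:results} states the results and checks that they contain those of KS. Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{Setup}
\label{sec:setup}

\subsection{Framework}

The observations $Z_1,\dots,Z_N$ are i.i.d.\ copies of $Z$, whose law is $P$. The parameter space $\Theta\subset\mathbb{R}^{d_\theta}$ is compact. The moment function $g(Z;\theta,\xi)$ takes values in $\mathbb{R}^L$ and depends on a nuisance $\xi$ with true value $\xi_0$. Put
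\begin{equation*}
m(\theta):=\E\,g(Z;\theta,\xi_0),\qquad \Theta_I:=\{\theta\in\Theta:\ \|m(\theta)\|_+=0\},
\end{equation*}
where $\|u\|_+$ is the Euclidean norm of the coordinatewise positive part of $u$. The map $u\mapsto\|u\|_+$ is $1$-Lipschitz and non-decreasing in each coordinate. We write $d(\theta,\Theta_I)$ for the Euclidean distance to $\Theta_I$, $d_H$ for the Hausdorff distance, and $\Theta_I^\epsilon:=\{\theta\in\Theta:d(\theta,\Theta_I)\leq\epsilon\}$. The norm of $L^p(\mu)$ is $\|\cdot\|_{\mu,p}$. Like KS, we take all quantities, including suprema, to be measurable.

The sample is divided into a fixed number $K\geq2$ of non-random folds $J_1,\dots,J_K$. The estimate $\widehat\xi^{(k)}$ uses only the data outside $J_k$, and $\widehat\xi_i:=\widehat\xi^{(k)}$ for $i\in J_k$. The sample criterion and its contour sets are
\begin{equation*}
Q_N(\theta,\widehat\xi):=\bigg\|\frac1N\sum_{i=1}^N g(Z_i;\theta,\widehat\xi_i)\bigg\|_+^2,\qquad
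C_N(c;\widehat\xi):=\{\theta\in\Theta:\ NQ_N(\theta,\widehat\xi)\leq c\}.
\end{equation*}
Replacing every $\widehat\xi_i$ by $\xi_0$ gives the infeasible criterion $Q_N(\theta,\xi_0)$.

\subsection{The subsampling procedure}

The critical value is that of KS, except that the blocks may meet the folds in any proportions.

\begin{definition}[Subsampling critical value]
\label{def:subs}
Let $c_N\to\infty$ and $b=b_N\to\infty$ be deterministic, with $bc_N/N\to0$. Let $\cI_1,\dots,\cI_{B_N}$, where $B_N:=\lfloor N/b\rfloor$, be disjoint non-random subsets of $\{1,\dots,N\}$ of size $b$. Write $Q_{j,b}$ for the criterion in which the average runs over $\cI_j$ only, with the same $\widehat\xi_i$. Define
\begin{equation*}
\widehat\cT_{j,b}:=\sup_{\theta\in C_N(c_N;\widehat\xi)}b\,Q_{j,b}(\theta,\widehat\xi),\qquad
\widehat G(x):=\frac1{B_N}\sum_{j=1}^{B_N}\mathbf 1\{\widehat\cT_{j,b}\leq x\},
\end{equation*}
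with $\sup\varnothing:=0$, and set $\widehat c_\tau:=\inf\{x:\widehat G(x)\geq1-\tau\}$.
\end{definition}

\section{Formal results}
\label{sec:results}

\subsection{Conditions on the moments and the first stage}

Assumptions~\ref{ass:id}, \ref{ass:donsker} and \ref{ass:reg} are Assumptions~A.1, A.2 and A.4 of KS. Assumption~\ref{ass:bias} consists of parts (b) and (e) of their Assumption~A.3. Neyman orthogonality is what delivers its bias bound in applications.

\begin{assumption}[Identifiability]
\label{ass:id}
$\Theta_I\neq\varnothing$, and for some $C_{\min},\delta_{\min}>0$ and all $\theta\in\Theta$,
$\|m(\theta)\|_+\geq C_{\min}\,[d(\theta,\Theta_I)\wedge\delta_{\min}]$.
\end{assumption}

\begin{assumption}[Donsker Property]
\label{ass:donsker}
The process $\mathbb G_N(\theta):=N^{-1/2}\sum_{i\leq N}\{g(Z_i;\theta,\xi_0)-m(\theta)\}$ converges weakly in $\ell^\infty(\Theta)^L$ to a centred Gaussian process $\mathbb G$ with continuous paths.
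\end{assumption}

\begin{assumption}[First-Stage Bias]
\label{ass:bias}
There are non-random sets $\Xi_N$ with $\Pr(\widehat\xi^{(k)}\in\Xi_N)\to1$ for each $k$, and a sequence $\bar s_N=o(N^{-1/2})$, such that $\|\E\,g(Z;\theta,\xi)-m(\theta)\|\leq\bar s_N$ for all $\theta\in\Theta$ and $\xi\in\Xi_N$.
\end{assumption}

\begin{assumption}[Regularity]
\label{ass:reg}
There are constants $\kappa>2$, $C_F<\infty$, $a\geq e$, $v\geq1$ and a sequence $r_N$ with $r_N^2\log N\to0$ such that, for all $N$, all $\xi\in\Xi_N\cup\{\xi_0\}$ and all $l\leq L$:
\begin{enumerate}
\item[(a)] $\sup_\theta|g_l(Z;\theta,\xi)|\leq F_\xi(Z)$ almost surely, where $F_\xi\geq0$ and $\|F_\xi\|_{P,\kappa}\leq C_F$;
\item[(b)] for each finitely supported probability measure $\mu$ and each $\epsilon\in(0,1]$, at most $(a/\epsilon)^v$ balls of radius $\epsilon\|F_\xi\|_{\mu,2}$ in $L^2(\mu)$ are needed to cover $\{g_l(\cdot;\theta,\xi):\theta\in\Theta\}$;
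\item[(c)] $\sup_\theta\E\|g(Z;\theta,\xi)-g(Z;\theta,\xi_0)\|^2\leq r_N^2$.
\end{enumerate}
\end{assumption}

\subsection{Rate of convergence}

The first result is Theorem~A.1 of KS. We do not need it for inference, but it follows in a few lines from the same estimate.

\begin{theorem}[Consistency and Rate of Convergence]
\label{thm:rate}
Let Assumptions~\ref{ass:id}--\ref{ass:reg} hold. If a level $\widehat c\geq0$ satisfies $\widehat c/N\to_p0$ and $\Pr(\sup_{\theta\in\Theta_I}NQ_N(\theta,\widehat\xi)\leq\widehat c)\to1$, then $\Pr(\Theta_I\subseteq C_N(\widehat c;\widehat\xi))\to1$ and
\begin{equation*}
d_H\big(C_N(\widehat c;\widehat\xi),\Theta_I\big)=O_P\big(\sqrt{(1\vee\widehat c)/N}\big).
\end{equation*}
\end{theorem}

\subsection{Subsampling inference}

For $\theta\in\Theta_I$, let $I_l(\theta)$ equal $0$ if $m_l(\theta)=0$ and $-\infty$ if $m_l(\theta)<0$. Define
\begin{equation*}
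\cT:=\sup_{\theta\in\Theta_I}\|I(\theta)+\mathbb G(\theta)\|_+^2,\qquad G(x):=\Pr(\cT\leq x),\qquad \epsilon_N:=\sqrt{(1\vee c_N)/N}.
\end{equation*}
The last two conditions concern only the infeasible criterion. Assumption~\ref{ass:limit} is Assumption~A.6 of KS. Assumption~\ref{ass:approx} is their approximability condition, restricted to expansions of $\Theta_I$.

\begin{assumption}[Limit Distribution]
\label{ass:limit}
$\mathcal C_N:=\sup_{\theta\in\Theta_I}NQ_N(\theta,\xi_0)\Rightarrow\cT$, and $G$ is continuous on $(0,\infty)$.
\end{assumption}

\begin{assumption}[Outer Approximability]
\label{ass:approx}
For each $C_0>0$, $\sup_{\theta\in\Theta_I^{C_0\epsilon_N}}b\,Q_{1,b}(\theta,\xi_0)\Rightarrow\cT$.
\end{assumption}

\begin{theorem}[Validity of Subsampling]
\label{thm:subs}
Let Assumptions~\ref{ass:id}--\ref{ass:approx} hold. Let $\tau\in(0,1)$ and let $q$ be the $(1-\tau)$-quantile of $\cT$. If $G(0)<1-\tau$ and $G$ is strictly increasing near $q$, then the critical value of Definition~\ref{def:subs} satisfies
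\begin{enumerate}
\item[(1)] $\widehat c_\tau\to_p q$;
\item[(2)] $\Pr\big(\Theta_I\subseteq C_N(\widehat c_\tau;\widehat\xi)\big)\to1-\tau$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:subs} contains Theorem~A.2 of KS. Only Assumption~\ref{ass:approx} needs checking. Write $T(S):=\sup_{\theta\in S}b\,Q_{1,b}(\theta,\xi_0)$, and call $S\subseteq\Theta$ admissible if it is non-empty and $d_H(S,\Theta_I)\leq C_0\epsilon_N$. KS assume one of two alternatives, each stated for every $C_0>0$:
\begin{enumerate}
\item[(i)] $g$ is continuous in $\theta$, and $T(K_N)\Rightarrow\cT$ for every sequence of compact admissible sets $K_N$, which may depend on the data (their Assumption~A.7);
\item[(ii)] $T(\Theta_I)\Rightarrow\cT$, and $\sqrt{T(S)}-\sqrt{T(\Theta_I)}=o_P(1)$ uniformly over admissible $S$.
\end{enumerate}
The set $\Theta_I^{C_0\epsilon_N}$ is compact and admissible, so either alternative gives Assumption~\ref{ass:approx}. KS also require balanced blocks and the majorant $\|m(\theta)\|_+\leq C_{\max}d(\theta,\Theta_I)$ of their Assumption~A.5. We use neither.

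When $m$ is continuous, the same proof works under fewer conditions.

\begin{corollary}[Continuous Population Moment]
\label{cor:cont}
Let Assumptions~\ref{ass:donsker}--\ref{ass:reg} hold. Suppose that $m$ is continuous, $\Theta_I\neq\varnothing$, and $G$ is continuous on $(0,\infty)$. Then conclusions (1) and (2) hold for every $\tau$ as in Theorem~\ref{thm:subs}.
\end{corollary}

By dominated convergence, $m$ is continuous under alternative (i). In that case the corollary dispenses with the inequality in Assumption~\ref{ass:id}, the convergence in Assumption~\ref{ass:limit}, and every form of approximability.

\section{Conclusion}
\label{sec:conclusion}

Cross-fitting makes the block statistics dependent, but this dependence never has to be analysed. It is enough that each block, taken alone, agrees with its infeasible counterpart with high probability, and this follows from an elementary bound that does not depend on how the block meets the folds. As in KS, the results are for a fixed distribution and a fixed number of inequalities. We make no claim of uniform coverage.

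\appendix

\section{Proofs}
\label{app:proofs}

Section~\ref{app:aux} states two lemmas and Section~\ref{app:auxproofs} proves them. Section~\ref{app:main} proves both theorems. Section~\ref{app:cont} is needed only for Corollary~\ref{cor:cont}.

\subsection{Auxiliary statements}
\label{app:aux}

The first lemma bounds sums of clipped variables. Let $\chi(u)$ be the point of $[-\frac18,\frac18]$ nearest to $u$.

\begin{lemma}[Exchange Inequality]
\label{lem:swap}
Let $\cF$ be a class of square-integrable real functions, let $F$ be square-integrable, and let $n\geq1$. Suppose that, for every finitely supported probability measure $\mu$, at most $D$ balls of radius $\|F\|_{\mu,2}/n$ in $L^2(\mu)$ are needed to cover $\cF$. Then for all $\lambda>0$,
\begin{equation*}
\E\sup_{f\in\cF}\sum_{i=1}^n\chi(\lambda f(Z_i))\leq n\sup_{f\in\cF}\E\big[\lambda f(Z)+10\lambda^2f(Z)^2\big]+\log D+6\lambda\|F\|_{P,2}.
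\end{equation*}
\end{lemma}

The second lemma is the only place where cross-fitting enters. For a non-random set $\cI\subseteq\{1,\dots,N\}$, define the first-stage error
\begin{equation*}
R_\cI:=\sup_{\theta\in\Theta}\bigg\||\cI|^{-1/2}\sum_{i\in\cI}\big\{g(Z_i;\theta,\widehat\xi_i)-g(Z_i;\theta,\xi_0)\big\}\bigg\|.
\end{equation*}

\begin{lemma}[Negligible First Stage]
\label{lem:first}
Let Assumptions~\ref{ass:bias} and \ref{ass:reg} hold, and let $t=t_N\to\infty$ be integers with $t\leq N$. Then $\max_{|\cI|=t}\Pr(R_\cI>\eta)\to0$ for every $\eta>0$.
\end{lemma}

\subsection{Proofs of auxiliary lemmas}
\label{app:auxproofs}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
For $|x|,|y|\leq\frac18$ put $h(x,y):=x-y-8y^2$. Then $h(x,y)=\alpha-\beta$ and $h(y,x)=-\alpha-\beta$, where $\alpha:=(x-y)(1+4x+4y)$ and $\beta:=4(x^2+y^2)$. Since $\alpha^2/2\leq2(x-y)^2\leq\beta$,
\begin{equation}
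\label{eq:two}
\tfrac12\big(e^{h(x,y)}+e^{h(y,x)}\big)=e^{-\beta}\cosh\alpha\leq1 .
\end{equation}
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put
\begin{equation*}
H(f):=\sum_{i=1}^n h\big(\chi(\lambda f(Z_i)),\chi(\lambda f(Z_i'))\big).
\end{equation*}
We have $\chi(u)\leq\max\{u,-\frac18\}\leq u+2u^2$ and $\chi(u)^2\leq u^2$. Hence
\begin{equation*}
\sum_{i=1}^n\chi(\lambda f(Z_i))\leq\E[H(f)\mid Z_1,\dots,Z_n]+n\,\E\big[\lambda f(Z)+10\lambda^2f(Z)^2\big],
\end{equation*}
and it remains to show that $\E\sup_fH(f)\leq\log D+6\lambda\|F\|_{P,2}$.

Fix the $2n$ points, let $\mu$ be their empirical measure, and let $\cF^*$ be the set of centres of a covering as in the statement. For each $i$ independently, exchange $Z_i$ and $Z_i'$ with probability $\frac12$. Write $\E_*$ for the average over these exchanges, which leave $\mu$ unchanged. By \eqref{eq:two}, $\E_*e^{H(f^*)}\leq1$ for each $f^*\in\cF^*$, so Jensen's inequality gives
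\begin{equation*}
\E_*\max_{f^*\in\cF^*}H(f^*)\leq\log\sum_{f^*\in\cF^*}\E_*e^{H(f^*)}\leq\log D .
\end{equation*}
The partial derivatives of $h$ are at most $3$ in absolute value, and $\chi$ is $1$-Lipschitz. If $f^*$ is the centre nearest to $f$, then whatever the exchanges,
\begin{equation*}
|H(f)-H(f^*)|\leq3\lambda\cdot2n\,\|f-f^*\|_{\mu,1}\leq6\lambda\|F\|_{\mu,2}.
\end{equation*}
Thus $\E_*\sup_fH(f)\leq\log D+6\lambda\|F\|_{\mu,2}$. The exchanges preserve the joint law of the two samples, and $\E\|F\|_{\mu,2}\leq\|F\|_{P,2}$, so taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Since $K$ and $L$ are fixed, it suffices to treat one coordinate $l$ and the terms with $i\in\cI\cap J_k$ for one fold $k$. Let $n\leq t$ be the number of these terms; we may assume $n\geq1$. Condition on the data outside $J_k$. The $n$ observations remain i.i.d.\ with law $P$, and $\xi:=\widehat\xi^{(k)}$ is fixed. After discarding an event of probability $o(1)$ that does not depend on $\cI$, we may assume $\xi\in\Xi_N$.

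Let $\cF$ consist of the functions $\pm\{g_l(\cdot;\theta,\xi)-g_l(\cdot;\theta,\xi_0)\}$, $\theta\in\Theta$. Its envelope $F:=F_\xi+F_{\xi_0}$ has $\|F\|_{P,\kappa}\leq2C_F$, and each $f\in\cF$ has $\E f\leq\bar s_N$ and $\E f^2\leq r_N^2$. Take the coverings of Assumption~\ref{ass:reg}(b) for $\xi$ and $\xi_0$ at $\epsilon=1/(2t)$. The differences of their centres, with both signs, show that Lemma~\ref{lem:swap} applies with $D=2(2at)^{2v}$.

Fix $M>0$ and take $\lambda:=M\log t/\sqrt t$. No term is clipped unless $\lambda F(Z_i)>\frac18$ for some $i$, which has probability at most $t(16C_F\lambda)^\kappa$. The supremum in Lemma~\ref{lem:swap} is non-negative, because $\cF=-\cF$ and $\chi$ is odd. By Markov's inequality, the conditional probability that $\sup_f|\sum_if(Z_i)|>\eta\sqrt t$ is therefore at most
\begin{equation*}
t(16C_F\lambda)^\kappa+\frac1\eta\bigg(\sqrt t\,\bar s_N+10M r_N^2\log t+\frac{\log D}{M\log t}+\frac{12C_F}{\sqrt t}\bigg).
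\end{equation*}
This bound depends on neither $\xi$ nor $\cI$. Since $\kappa>2$ and $t\leq N$, it converges to $2v/(M\eta)$. Integrate over the data outside $J_k$, let $N\to\infty$, and then let $M\to\infty$.
\end{proof}

\subsection{Proofs of the main results}
\label{app:main}

Write $R_N$ for $R_{\{1,\dots,N\}}$. Since $\|\cdot\|_+$ is $1$-Lipschitz,
\begin{equation}
\label{eq:W}
W_N:=\sup_{\theta\in\Theta}\Big|\sqrt{NQ_N(\theta,\widehat\xi)}-\sqrt N\|m(\theta)\|_+\Big|\leq R_N+\sup_{\theta\in\Theta}\|\mathbb G_N(\theta)\|=O_P(1),
\end{equation}
by Lemma~\ref{lem:first} with $t=N$ and Assumption~\ref{ass:donsker}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The containment restates the second condition on $\widehat c$. By Assumption~\ref{ass:id} and \eqref{eq:W}, every $\theta\in C_N(\widehat c;\widehat\xi)$ satisfies
\begin{equation*}
d(\theta,\Theta_I)\wedge\delta_{\min}\leq\frac{\sqrt{\widehat c}+W_N}{C_{\min}\sqrt N}=O_P\big(\sqrt{(1\vee\widehat c)/N}\big).
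\end{equation*}
With probability approaching one, this bound is below $\delta_{\min}$ and the containment holds. It then bounds the Hausdorff distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subs}]
\emph{Step 1: the preliminary set.} Define the non-random set
\begin{equation*}
S_N:=\big\{\theta\in\Theta:\ \|m(\theta)\|_+\leq2\sqrt{c_N/N}\big\}.
\end{equation*}
By \eqref{eq:W}, the event $\mathcal A_N:=\{W_N\leq\sqrt{c_N}\}$ has probability tending to one, and on it
\begin{equation}
\label{eq:nest}
\Theta_I\subseteq C_N(c_N;\widehat\xi)\subseteq S_N .
\end{equation}
Let $U_j\leq V_j$ be the suprema of $\sqrt{b\,Q_{j,b}(\theta,\xi_0)}$ over $\Theta_I$ and over $S_N$. The pairs $(U_j,V_j)$ are i.i.d.\ across blocks. For large $N$, Assumption~\ref{ass:id} gives $S_N\subseteq\Theta_I^{C_0\epsilon_N}$ with $C_0=2/C_{\min}$. So $V_1^2$ lies between $U_1^2$, which has the law of $\mathcal C_b$, and the statistic in Assumption~\ref{ass:approx}. Both converge in law to $\cT$, and hence
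\begin{equation}
\label{eq:UV}
U_1^2\Rightarrow\cT,\qquad V_1^2\Rightarrow\cT .
\end{equation}

\medskip
\noindent\emph{Step 2: one block at a time.} Fix $x>\eta>0$. On $\mathcal A_N\cap\{R_{\cI_j}\leq\eta\}$, the inclusions \eqref{eq:nest} and the Lipschitz property give
\begin{equation*}
U_j-\eta\leq\widehat\cT_{j,b}^{1/2}\leq V_j+\eta .
\end{equation*}
On that event, the indicators $\mathbf 1\{\widehat\cT_{j,b}\leq x^2\}$ and $\mathbf 1\{U_j\leq x\}$ are both one if $V_j\leq x-\eta$, and both zero if $U_j>x+\eta$. These two cases are disjoint. Put $G_N^\circ(x):=B_N^{-1}\sum_j\mathbf 1\{U_j\leq x\}$. Averaging over $j$ the probability that the indicators differ yields
\begin{equation*}
\E\big|\widehat G(x^2)-G_N^\circ(x)\big|\leq\Pr(\mathcal A_N^c)+\max_j\Pr(R_{\cI_j}>\eta)+\Pr(U_1\leq x+\eta)-\Pr(V_1\leq x-\eta).
\end{equation*}
By Lemma~\ref{lem:first} with $t=b$ and by \eqref{eq:UV}, the right side tends to $G((x+\eta)^2)-G((x-\eta)^2)$, which vanishes as $\eta\downarrow0$. Moreover, $G_N^\circ(x)$ is an average of $B_N\to\infty$ i.i.d.\ indicators. Its mean tends to $G(x^2)$ and its variance is at most $1/B_N$. Therefore $\widehat G(y)\to_pG(y)$ for every $y>0$.

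\medskip
\noindent\emph{Step 3: quantile and coverage.} Since $G(0)<1-\tau$, we have $q>0$, and so $G(q)=1-\tau$ by continuity. For small $\delta\in(0,q)$, strict monotonicity gives $G(q-\delta)<1-\tau<G(q+\delta)$. By Step~2, $\widehat G$ satisfies the same inequalities with probability approaching one, and then $|\widehat c_\tau-q|\leq\delta$. This proves (1).

The region covers $\Theta_I$ exactly when $\widehat{\mathcal C}_N:=\sup_{\theta\in\Theta_I}NQ_N(\theta,\widehat\xi)$ is at most $\widehat c_\tau$. Since $|\widehat{\mathcal C}_N^{1/2}-\mathcal C_N^{1/2}|\leq R_N\to_p0$ and $\mathcal C_N\Rightarrow\cT$, Slutsky's lemma gives $\widehat{\mathcal C}_N-\widehat c_\tau\Rightarrow\cT-q$. This limit has no atom at zero, so the coverage probability tends to $G(q)=1-\tau$. This proves (2).
\end{proof}

\subsection{Verification for continuous moments}
\label{app:cont}

We adapt the compactness argument in Lemma~B.5 of KS so that the set may vary with $N$. We use the extended continuous mapping theorem \citep[Theorem~1.11.1]{VW}: if $X_N\Rightarrow X$ in a metric space, $X$ takes values in a separable subset $\mathbb D_0$, and real-valued maps satisfy $\psi_N(z_N)\to\psi(z)$ whenever $z_N\to z\in\mathbb D_0$, then $\psi_N(X_N)\Rightarrow\psi(X)$.

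\begin{proof}[Proof of Corollary~\ref{cor:cont}]
The omitted hypotheses entered the last proof only through \eqref{eq:UV} and $\mathcal C_N\Rightarrow\cT$. Let $(t,A_N)$ be one of $(b,\Theta_I)$, $(b,S_N)$ and $(N,\Theta_I)$. In each case $A_N\supseteq\Theta_I$ and $\sqrt t\sup_{A_N}\|m\|_+\to0$, because $bc_N/N\to0$. Put
\begin{equation*}
\psi_N(z):=\sup_{\theta\in A_N}\|\sqrt t\,m(\theta)+z(\theta)\|_+,\qquad \psi(z):=\sup_{\theta\in\Theta_I}\|I(\theta)+z(\theta)\|_+ .
\end{equation*}
All three limits take the form $\psi_N(\mathbb G_t)\Rightarrow\psi(\mathbb G)$. Each $\psi_N$ is $1$-Lipschitz in the supremum norm, so it suffices to show that $\psi_N(z)\to\psi(z)$ for every continuous $z$.

On $\Theta_I$ we have $\sqrt t\,m\geq I$ coordinatewise, so $\psi_N(z)\geq\psi(z)$. Conversely, choose $\theta_N\in A_N$ that attain $\psi_N(z)$ up to $1/N$. Pass to a subsequence along which $\psi_N(z)$ tends to its upper limit and $\theta_N\to\theta^*\in\Theta$. Continuity of $m$ gives $\theta^*\in\Theta_I$. For every $l$ we have $\limsup\sqrt t\,m_l(\theta_N)\leq0$, and $\sqrt t\,m_l(\theta_N)\to-\infty$ if $m_l(\theta^*)<0$. Hence
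$\limsup\psi_N(z)\leq\|I(\theta^*)+z(\theta^*)\|_+\leq\psi(z)$.
\end{proof}

\end{document}
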